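# Convergence to Optimality on Directed Networks: One Patient Imitator Suffices

Claude

*Autonomous unpublished manuscript*

In this paper, we strengthen the almost-sure convergence result for social learning in Oyarzun and Ruf (2014b, Corollary B.4). That result requires symmetric sampling, a positive probability that any individual observes any other, and the imitation rate $1/(t+2)$ for everybody. We remove all three requirements. For arbitrary directed networks and a wide class of individual imitation rates, we obtain a condition that is necessary as well as sufficient.

## 1 General framework for learning on networks

Let $W$ be a set of $n<\infty$ individuals. The framework has four parts.

**(a) Probability space and updating.** Fix a filtration $\{\mathcal F_t\}_{t\in\mathbb N_0}$ with $\mathcal F_0$ trivial, and write $\mathbb E_t$ for conditional expectation. Individual $i$ has a performance measure $P^i_t\in[0,1]$, interpreted as her probability of choosing an optimal action at time $t+1$. It evolves according to

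$$P^i_{t+1}=(1-\lambda^i_t)P^i_t+\lambda^i_tY^i_{t+1}, \tag{1}$$

where $Y^i_{t+1}\in[0,1]$ is $\mathcal F_{t+1}$-measurable and the *step-size* $\lambda^i_t\in(0,1]$ is $\mathcal F_t$-measurable. We set $N^i_t:=1/\lambda^i_t$.

**(b) Network and hazard rates.** Let $G$ be a directed graph on $W$, with loops allowed, in which every vertex has an outgoing edge. We read $i\to j$ as "$i$ observes $j$." A *closed class* is a strongly connected component that no edge leaves.

We assume that there are constants $\delta\in(0,1/2]$ and $\kappa\in(0,1]$, and $\mathcal F_t$-measurable matrices $q_t$, such that

$$\mathbb E_t[Y^i_{t+1}]-P^i_t\ \ge\ \sum_{j\in W}q^{ij}_t\,\varphi(P^i_t,P^j_t),\qquad \varphi(x,y):=y-x+\delta x(1-y), \tag{2}$$

for all $i$ and $t$. Here $q_t$ has non-negative entries and row sums at most one, and $q^{ij}_t\ge\kappa$ whenever $i\to j$. The term $y-x$ describes neutral copying, and $\delta x(1-y)$ describes the advantage of optimal actions. We consider two regimes:

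- **(F)** *Fixed weights.* We have $q_t=\mu_tq$, where $\mu_t\in(0,1]$ and $q$ is a deterministic matrix with row sums at most one, whose positive entries are exactly the edges of $G$.
- **(A)** *Adaptive weights.* The graph $G$ is strongly connected and $N^i_{t+1}\ge N^i_t+1$ for all $i$ and $t$. There is no further restriction on $q_t$.

Under (F), the *$q$-chain* is the Markov chain that moves from $i$ to $j\ne i$ with probability $q^{ij}$ and otherwise stays at $i$.

**(c) Step-sizes.** We call $i$ *steady* if $\lambda^i_t\log t\to0$ almost surely, and *volatile* if $\liminf_t\lambda^i_t\log t>0$ almost surely. For example, a constant step-size is volatile. We assume that, for every $i$:

- **(S1)** $\lambda^i_t$ is almost surely non-increasing in $t$;
- **(S2)** $\liminf_t t\lambda^i_t>0$ almost surely;
- **(S3)** $i$ is steady or volatile.

These conditions do not compare different individuals. Their step-sizes may have different orders of magnitude, drop abruptly, and change their ranking infinitely often.

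**(d) Learning and optimality.** *Learning* is the event

$$\mathcal L:=\Big\{P^i_t\to1\text{ for all steady } i,\quad \frac1t\sum_{\tau<t}P^i_\tau\to1\text{ for all } i\in W\Big\}.$$

If everybody is steady, then $\mathcal L$ is *convergence to optimality* in the sense of Oyarzun and Ruf (2014b), that is, $P^i_t\to1$ for all $i$. Section 3 shows that the time average cannot be avoided for volatile individuals.

We can now state the main result.

**Theorem 1.** *Assume (1), (2), (S1)–(S3), and either (F) or (A). Suppose that every closed class contains a steady individual.*

*(i) Up to a null set,*

$$\mathcal L=\Big\{\sum_{t=0}^\infty\sum_{i\in\mathcal C}P^i_t=\infty\ \text{ for every closed class }\mathcal C\Big\}.$$

*(ii) Suppose that (F) holds and $G$ is strongly connected. Let $\pi$ be the stationary distribution of the $q$-chain and $\theta:=\delta\kappa\min_i\pi_i$. Then*

$$\mathbb P(\mathcal L)\ \ge\ 1-\exp\Big(-\theta\sum_{i\in W}\frac{\pi_iP^i_0}{\lambda^i_0}\Big). \tag{3}$$

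When choices are drawn with the probabilities $P^i_t$, the conditional Borel–Cantelli lemma gives (i) a simple meaning. Either some closed class abandons the optimal actions forever, or the whole population learns.

For $n=1$, condition (2) is the bounded expected relative hazard rates property of Oyarzun and Ruf (2014a). With $\lambda_t=1/(t+2)$ we have $P_t\ge P_0/(t+1)$, so Theorem 1 and the following remark contain their Corollary 2.1.

**Remark 1.** Part (i) remains true if $\delta$ and $\kappa$ are replaced by adapted sequences with almost surely positive infima. To see this, stop at the first time that $\min\{\delta_t,\kappa_t\}<1/m$, and from then on replace $Y^i_{t+1}$ by $1$ and $q_t$ by $q_0$. Since $\varphi(x,y)\le1-x$, for large $m$ the modified system satisfies the hypotheses with $\delta=\kappa=1/m$. It agrees with the original system on an event whose probability tends to one as $m\to\infty$.

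The arguments of Oyarzun and Ruf (2014a,b) rest on a bounded scalar submartingale. With fixed weights and a common step-size, $\sum_i\pi_iP^i_t$ is one; this weighting is standard and is used, for instance, by Aletti et al. (2017). With individual step-sizes or adaptive weights, that reduction is unavailable. We also do not have the fixed separation of step-sizes used in two-time-scale stochastic approximation (Borkar (1997)). The proof, given in Section 4, instead examines the growth of the cumulative performance along a single path.

## 2 Social learning

We use the model of Oyarzun and Ruf (2014b, Section B.3), with $n\ge2$. At time $t+1$, individual $i$ draws an action from a distribution $\sigma^i_t$ on a finite set $A$. Action $a$ gives her the payoff $x^i_{t+1}(a)\in[0,1]$. She then sees the actions and payoffs in a sample $s\subseteq W$ that contains herself and has conditional law $\rho^i_t$.

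Conditionally on $\mathcal F_t$, we assume that:

- the choices are independent of each other, and jointly independent of payoffs and samples;
- each sample is independent of the payoffs;
- the law of $x^i_{t+1}(a)$ does not depend on $i$.

Individual $i$ assigns payoff-dependent weights $\widehat L^i_j\ge0$, summing to one, to the members $j$ of her sample. She then sets

$$\sigma^i_{t+1}(a)=(1-\lambda^i_t)\sigma^i_t(a)+\lambda^i_t\sum_{j\in s:\ j\text{ chose }a}\widehat L^i_j .$$

Let $A^*$ be the set of optimal actions, a non-empty proper subset of $A$, and put $P^i_t:=\sum_{a\in A^*}\sigma^i_t(a)$. Then (1) holds, where $Y^i_{t+1}$ is the weight that $i$ gives to those who chose optimally.

We assume that one of the following specifications applies to the population. Here $\Delta\in(0,1]$ is a constant and $x^j$ is the payoff obtained by $j$.

- **(L1)** The actions in $A^*$ maximize the conditional expected payoff at all times and exceed all other actions by at least $\Delta$. The weights are $\widehat L^i_j=x^j/|s|$ for $j\ne i$.
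- **(L2)** The actions in $A^*$ conditionally dominate all actions in the first-order sense at all times, and the members of any sample have conditionally independent payoffs. The weights are $\widehat L^i_j=f_i(x^j)/\sum_{k\in s}f_i(x^k)$, with $0/0:=1/|s|$. Each $f_i:[0,1]\to[0,1]$ is non-decreasing, and $\mathbb E_t[f_i(x^i_{t+1}(a))-f_i(x^i_{t+1}(b))]\ge\Delta$ for $a\in A^*$ and $b\notin A^*$.
- **(L3)** There are two actions, and samples have at most two members. Given $\mathcal F_t$, the sample $\{i,j\}$ and the choices, the mean of $\widehat L^i_j$ is a constant $w^+_{ij}$ if only $j$ chose optimally, and a constant $w^-_{ij}<w^+_{ij}$ if only $i$ did.

Specifications (L1) and (L2) are the rules (B.13) and (B.14) of Corollary B.4, except that $f_i$ may now depend on $i$. With two actions and payoffs that are i.i.d. over time and individuals, (L3) includes the proportional imitation rule of Schlag (1998).

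We call an individual with deterministic imitation rates *patient* if

$$\sum_{t=0}^\infty\ \prod_{\tau<t}(1-\lambda^i_\tau)=\infty. \tag{4}$$

For example, the rate $c/(t+c+1)$ satisfies (4) if and only if $c\le1$.

**Corollary 1.** *Let the sampling laws $\rho^i_t=\rho^i$ be constant over time and otherwise arbitrary. For $j\ne i$, write $i\to j$ if $i$ observes $j$ with positive probability. Suppose that the imitation rates are deterministic and satisfy (S1)–(S3), and that $P^i_0<1$ for all $i$.*

*Then learning occurs almost surely if and only if every closed class has at least two members and contains a patient individual $i$ with $P^i_0>0$. The assumption $P^i_0<1$ is not needed for sufficiency.*

For instance, place the population on a directed cycle. Let one individual have $P^i_0>0$ and the rate $1/(t+2)$, and let the others have rates $(t+1)^{-\alpha_j}$ with arbitrary $\alpha_j\in(0,1]$. Then convergence to optimality holds almost surely. If the others instead have no inertia at all, as in Schlag (1998), then learning still occurs almost surely.

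Without any patient individual, (3) still applies on a strongly connected network with a steady member. The failure probability is then exponentially small in $P^i_0/\lambda^i_0$ for any single individual $i$.

The next result lets sampling react to the history, again without symmetry.

**Corollary 2.** *Let the sampling laws be $\mathcal F_t$-measurable. Suppose that there are a strongly connected graph and a constant $c>0$ such that, for each edge $i\to j$, individual $i$ observes $j$ with conditional probability at least $c$ in every period. Suppose that the imitation rates satisfy (S2) and $N^i_{t+1}\ge N^i_t+1$, and that some $i$ has $P^i_0>0$ and $\lambda^i_0<1$. Then convergence to optimality holds almost surely.*

Corollary B.4 of Oyarzun and Ruf (2014b) is the case of a complete graph, symmetric sampling, and $\lambda^i_t=1/(t+2)$. Those authors regard their two sampling conditions as difficult to remove. By Remark 1, both corollaries also hold when the payoff gap has only a random positive lower bound. We do not treat vanishing gaps or the full class of symmetric-switch rules in their Corollary B.3.

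Series such as (4) go back to the analysis of the two-armed bandit algorithm by Lamberton et al. (2004), and the necessity argument below is that of their Proposition 4. The closest work on networks that we know is Aletti et al. (2022), who study neutral copying with a common step-size. They show that the boundary is reached in the limit with positive probability when the series converges, and they exclude this under a bound on the step-size that is stronger than (4). Imitation on networks is also studied by Tsakas (2012), who obtains convergence to a common action, and by Como et al. (2021), whose dynamics are deterministic. We know of no earlier characterization of almost-sure learning that allows for individual imitation rates.

Both corollaries follow from Theorem 1 and the next lemma, which is proved in Section 4. For $j\ne i$, let $o^{ij}_t:=\sum_{s\ni j}\rho^i_t(s)$.

**Lemma 1.** *Under (L1), (L2) or (L3), inequality (2) holds with a constant $\delta\in(0,1/2]$ and matrices $q_t$ with zero diagonal and row sums at most one. For some constant $c>0$, they satisfy $c\,o^{ij}_t\le q^{ij}_t\le o^{ij}_t$. If the sampling laws are constant, then $q_t=\mu_tq$ as in (F).*

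*Proof of Corollaries 1 and 2.* By (1),

$$P^i_t\ge P^i_0\prod_{\tau<t}(1-\lambda^i_\tau).$$

A patient individual is steady, because a volatile one has products of order at most $\exp(-ct/\log t)$. Moreover, every vertex has an outgoing edge if no closed class is a singleton. Thus Theorem 1 yields sufficiency in Corollary 1.

For necessity, suppose first that $\{i\}$ is a closed class. Then $P^i$ is a bounded martingale with mean $P^i_0<1$, so $\mathbb P(\mathcal L)<1$. Suppose next that a closed class $\mathcal C$ has no patient member with $P^i_0>0$. The probability that no member of $\mathcal C$ ever chooses optimally is

$$\prod_{t\ge0}\prod_{i\in\mathcal C}\Big(1-P^i_0\prod_{\tau<t}(1-\lambda^i_\tau)\Big)>0,$$

and on this event $P^i_t\to0$ for all $i\in\mathcal C$.

In Corollary 2, regime (A) holds and everybody is steady. Since $N^i_tP^i_{t+1}\ge N^i_{t-1}P^i_t$, we have $P^i_{t+1}\ge(N^i_0-1)P^i_0\lambda^i_t$. For the distinguished individual this is not summable, by (S2), and Theorem 1 applies. □

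## 3 A learning model with two individuals

This section shows that three restrictions in Theorem 1 are needed. Let $W=\{i,j\}$, let there be two actions with sure payoffs $1$ and $1/2$, and use (L1). Unless stated otherwise, the two individuals observe each other in every period.

**Proposition 1.**

*(a) There are initial values in $(0,1)$ and deterministic, non-increasing, non-summable imitation rates such that both individuals are steady and patient, but $\mathbb P(\mathcal L)\le1/2$.*

*(b) Let $\lambda^i_t=1/(2t+2)$ and $P^i_0\in(0,1)$, and let $\lambda^j$ be deterministic and satisfy (S1) and (S2). Convergence to optimality has probability one if $\lambda^j_t\log t\to0$, and probability zero otherwise.*

*(c) Let $\lambda^i_t=1/(t+2)$, $\lambda^j_t=1$, $P^i_0=1/16$ and $P^j_0=0$. Let $i$ observe $j$ with probability $1$ if $P^j_t=0$, and with probability $1/8$ otherwise. Then $\mathbb P(\mathcal L)\le1/2$.*

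By (a), condition (S2) cannot be weakened to $\sum_t\lambda^i_t=\infty$. By (b), the threshold that defines steadiness is exact; as a sufficient condition for controlling bounded noise, it is classical (see Benaïm (1999)). By (c), the adaptive weights of regime (A) cannot be combined with the step-sizes permitted in regime (F).

## 4 Proofs

We begin with notation and three elementary facts. On $[0,1]^2$,

$$\varphi(x,y)=(1-\delta x)(y-x)+\delta x(1-x). \tag{5}$$

The function $\varphi$ is decreasing in $x$, increasing and affine in $y$, and 1-Lipschitz in each argument. Define

$$\xi^i_t:=Y^i_{t+1}-\mathbb E_t[Y^i_{t+1}],\qquad g^i_t:=\mathbb E_t[Y^i_{t+1}]-P^i_t-\sum_jq^{ij}_t(P^j_t-P^i_t).$$

Then (1) and (2) become

$$N^i_t(P^i_{t+1}-P^i_t)=\sum_jq^{ij}_t(P^j_t-P^i_t)+g^i_t+\xi^i_t,\qquad g^i_t\ge\delta\sum_jq^{ij}_tP^i_t(1-P^j_t)\ge0. \tag{6}$$

Note also that $g^i_t\le1$.

First, if $N_t$ is positive and non-decreasing and $y_a,\dots,y_{b-1}\ge0$, summation by parts gives

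$$\sum_{t=a}^{b-1}N_t(y_{t+1}-y_t)\le N_{b-1}y_b. \tag{7}$$

Tarrès and Vandekerkhove (2012) also exploit monotone step-sizes through summation by parts.

Second, if $G$ is strongly connected, then

$$\sum_ig^i_t\ \ge\ \delta\kappa\,\big(\max_iP^i_t\big)\big(1-\min_iP^i_t\big). \tag{8}$$

This is clear if all $P^i_t$ agree. Otherwise, take a simple path from a maximizer to a minimizer, and mark its vertices independently with probabilities $P^i_t$. If the first vertex is marked and the last is not, some edge leads from a marked vertex to an unmarked one. A union bound and (6) give (8).

Third, assume (F) and let $D\subseteq W$ be reachable from every vertex. There is a constant $c_D$ such that, for $v\in\mathbb R^W$ and $\varepsilon\ge0$,

$$\sum_jq^{kj}(v_j-v_k)\le\varepsilon\ \text{ for all }k\notin D\quad\Longrightarrow\quad\min_Wv\ge\min_Dv-c_D\varepsilon. \tag{9}$$

This follows by stopping the $q$-chain when it hits $D$, with $c_D$ the largest expected hitting time.

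Let $S$ be the set of steady individuals. It is reachable from every vertex. For $y$ defined on $S$, let $(Hy)_k$ be the expected value of $y$ at the first visit to $S$ of the $q$-chain started at $k$. Thus $Hy=y$ on $S$, and $\sum_jq^{kj}((Hy)_j-(Hy)_k)=0$ for $k\notin S$. Under (A), we have $S=W$ and take $H$ to be the identity.

Finally, put

$$K_t:=1+\sum_{\tau<t}\sum_i(P^i_\tau+g^i_\tau)\le1+2nt,\qquad\Lambda^i(a,b):=\sum_{t=a}^{b-1}\lambda^i_t.$$

**Lemma 2.** *Almost surely, the following hold for all $k\in W$ and $i\in S$.*

*(a) $\sum_{\tau<t}\xi^k_\tau=o(t)$, and this sum is $o(K_t)$ if $K_t\to\infty$.*

*(b) $\sup_{b\ge a}\big|\sum_{t=a}^{b-1}\lambda^i_t\xi^k_t\big|\big/\big(1+\Lambda^i(a,b)\big)\to0$ as $a\to\infty$.*

*Proof.* We have

$$\mathbb E_t[(\xi^k_t)^2]\le\mathbb E_t[Y^k_{t+1}]\le\max_jP^j_t+g^k_t\le K_{t+1}-K_t,$$

and $K_{t+1}$ is $\mathcal F_t$-measurable. Since $\sum_t(K_{t+1}-K_t)/K_{t+1}^2\le1$, the martingale $\sum_t\xi^k_t/K_{t+1}$ converges. So does $\sum_t\xi^k_t/(t+1)$. Kronecker's lemma gives (a).

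For (b), fix $\varepsilon>0$ and $a\ge2$, and put $r:=2\log a/\varepsilon$. By Hoeffding's lemma,

$$\exp\Big(\pm r\sum_{t=a}^{b-1}\lambda^i_t\xi^k_t-\frac{r^2}8\sum_{t=a}^{b-1}(\lambda^i_t)^2\Big)$$

is a supermartingale in $b$. For either sign, it ever exceeds $a^2$ with probability at most $a^{-2}$. By the Borel–Cantelli lemma and (S1), for all large $a$ and all $b\ge a$,

$$\Big|\sum_{t=a}^{b-1}\lambda^i_t\xi^k_t\Big|\le\varepsilon+\frac{\lambda^i_a\log a}{4\varepsilon}\Lambda^i(a,b).$$

Now use that $i$ is steady, and let $\varepsilon\downarrow0$ along a sequence. □

In the next two lemmas we fix a path on which the assumptions and the conclusions of Lemma 2 hold. Constants may depend on this path. By (S2), there is $C\ge1$ with $N^i_t\le Ct$ for all $i$ and all $t\ge1$.

**Lemma 3.** *Let $i\in S$, $x\in(0,1)$, and $y\in[0,1]^W$ with $y=Hy$. Suppose that $\sum_jq^{ij}_t\varphi(x,y_j)\ge\beta>0$ for all $t$. Then for each $\varepsilon>0$ there is $a_0$ such that*

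$$P^i_b\ \ge\ \min\Big\{x,\ P^i_a+\frac\beta2\Lambda^i(a,b)\Big\}-\varepsilon$$

*whenever $a_0\le a\le b$ and $P^j_t\ge y_j$ for all $j\in S$ and $a\le t<b$.*

*Proof.* Write $\Lambda=\Lambda^i(a,b)$. Terms $o(1)$ refer to $a\to\infty$ and are uniform in $b$. We first show that

$$\sum_{t=a}^{b-1}\lambda^i_t\sum_jq^{ij}_t(P^j_t-y_j)\ge-o(1)(1+\Lambda). \tag{10}$$

This is immediate if $S=W$. Otherwise (F) holds. Put $v_k:=\sum_{t=a}^{b-1}\lambda^i_t\mu_t(P^k_t-y_k)$, so that $v\ge0$ on $S$. For volatile $k$, the identity $y=Hy$, equation (6) and Lemma 2(b) give

$$\sum_jq^{kj}(v_j-v_k)\le\sum_{t=a}^{b-1}\lambda^i_tN^k_t(P^k_{t+1}-P^k_t)+o(1)(1+\Lambda).$$

Cut $[a,b)$ at $2a,4a,\dots$. Every complete block contributes at least $1/(2C)$ to $\Lambda$, so there are at most $1+2C\Lambda$ blocks. On a block starting at $r$, the partial sums of $N^k_t(P^k_{t+1}-P^k_t)$ are at most $N^k_{2r}$, by (7). Since $\lambda^i$ is non-increasing, the weighted sum over that block is at most $\lambda^i_rN^k_{2r}$. This is $o(1)$ because $i$ is steady and $k$ is volatile. Now (9) gives $\min_kv_k\ge-o(1)(1+\Lambda)$, which implies (10).

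Suppose that $P^i_t\le x$ throughout $[a,b)$. Then

$$\varphi(P^i_t,P^j_t)\ge\varphi(x,y_j)+(1-\delta x)(P^j_t-y_j).$$

By (2), (10) and Lemma 2(b), we obtain

$$P^i_b-P^i_a\ge\beta\Lambda-o(1)(1+\Lambda)\ge\beta\Lambda/2-o(1).$$

Otherwise, let $t$ be the last time in $[a,b)$ with $P^i_t>x$. Then $P^i_{t+1}\ge x-\lambda^i_a$, and the preceding estimate on $[t+1,b)$ gives $P^i_b\ge x-o(1)$. □

The next lemma is the main step. It shows that a population cannot approach the boundary at zero while its cumulative performance diverges.

**Lemma 4.** *If $G$ is strongly connected and $\sum_t\sum_iP^i_t=\infty$, then $\limsup_t\min_{i\in S}P^i_t>0$.*

*Proof.* Suppose that $\min_{i\in S}P^i_t\to0$, and put $\eta:=\delta\kappa/(8C)$. We select times after which $K$ grows with exponent at most $1+\eta/2$, and then show that it must grow with exponent $1+\eta$. The letter $c$ denotes positive constants that may change between occurrences.

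*Step 1: For all large $t$,*

$$\sum_iN^i_tP^i_t\ge cK_t. \tag{11}$$

Under (F), multiply (6) by the stationary probability $\pi_i$ and sum over $i$, which cancels the copying terms. Summing over time and using (7), (S1) and Lemma 2(a), we get

$$\sum_i\pi_iN^i_tP^i_t\ge\sum_{\tau<t}\sum_i\pi_ig^i_\tau-o(K_t).$$

By (8) and $\min_iP^i_\tau\to0$, we have $\sum_ig^i_\tau\ge\frac{\delta\kappa}{2n}\sum_iP^i_\tau$ for large $\tau$. This proves (11).

Under (A), equation (1) gives $N^i_tP^i_{t+1}\ge N^i_{t-1}P^i_t+Y^i_{t+1}$, and hence $N^i_tP^i_t\ge\sum_{\tau<t}Y^i_{\tau+1}$. Every vertex has an incoming edge, so $\sum_i\mathbb E_\tau[Y^i_{\tau+1}]\ge\kappa(K_{\tau+1}-K_\tau)$. Lemma 2(a) again yields (11).

*Step 2: Choice of time scales.* Since $K_t/t^{1+\eta/2}\to0$, this sequence attains its maximum over each half-line. Hence there are arbitrarily large integers $T$ with

$$K_t\le K_T\,(t/T)^{1+\eta/2}\quad\text{for all }t\ge T. \tag{12}$$

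This selection is a one-sided form of the Pólya peaks used in function theory. By a diagonal argument, there is a sequence of such $T$ along which $N^i_{XT}/T$ converges for every $i\in W$ and $X\in\mathbb N$. All limits below are taken along this sequence.

Let $I$ be the set of individuals for whom the limit is positive for some $X$, and put $J:=W\setminus I$. By (S1), there are $X_0\in\mathbb N$ and $\gamma\in(0,1)$ such that, for large $T$,

$$N^i_t\ge\gamma T\quad(i\in I,\ t\ge X_0T),\qquad\text{while}\qquad N^k_{XT}=o(T)\quad(k\in J,\ X\text{ fixed}). \tag{13}$$

We have $I\subseteq S$, and $J$ is empty under (A). The set $I$ is not empty: otherwise, summing (11) over $[T,2T)$ would give $cTK_T\le o(T)K_{2T}$, contradicting (12).

For each fixed $X$, Lemma 2(a) and (12) show that

$$\max_{a\le b\le XT}\Big|\sum_{t=a}^{b-1}\xi^k_t\Big|=o(K_T)\quad\text{for all }k\in W. \tag{14}$$

*Step 3: An initial lower bound.* For $r\in\mathbb N$, let $m_i(r)$ be the sum of $P^i_t$ over $X_0T\le t<2^rX_0T$. By (11) and $N^i_t\le Ct$, we have $\max_im_i(1)\ge cK_T$.

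Let $i\to j$. Choose $b\in[2^rX_0T,2^{r+1}X_0T)$ with $P^i_b\le m_i(r+1)/(2^rX_0T)$. Sum (6) over $[X_0T,b)$, and use (7), (14) and $\sum_kq^{ik}_t(P^k_t-P^i_t)\ge\kappa P^j_t-P^i_t$. This gives

$$\kappa\,m_j(r)\le N^i_{b-1}P^i_b+m_i(r+1)+o(K_T)\le(2C+1)\,m_i(r+1)+o(K_T).$$

Every vertex reaches every other in at most $n-1$ edges. Hence $m_i(n)\ge cK_T$ for all $i$.

Put $X_1:=2^nX_0$. Each $P^i$ is therefore at least $cK_T/T$ at some time in $[X_0T,X_1T)$. For $i\in I$, we have $P^i_{t+1}\ge(1-1/(\gamma T))P^i_t$ from then on. It follows that there is $\alpha>0$ such that, for large $T$,

$$P^i_t\ \ge\ \ell_t:=\alpha\,\frac{K_T}T\Big(\frac tT\Big)^\eta\qquad\big(i\in I,\ X_1T\le t\le(X_1+n)T\big). \tag{15}$$

*Step 4: $K_T/T\to0$.* Suppose not, and pass to a subsequence on which $K_T/T\ge c$. Consider the following assertion, for $r<n$ and a set $U$ with $I\subseteq U\subseteq S$: there is a constant $z\in(0,1)$ such that, for large $T$,

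$$P^j_t\ge z\quad\text{for all }j\in U\text{ and }(X_1+r)T\le t\le(X_1+n)T.$$

By (15), it holds for $r=0$ and $U=I$.

Assume that it holds for $r$ and $U\ne S$. Take a shortest path from $S\setminus U$ to $U$, with first edge $i\to j$. Its intermediate vertices are volatile, so $y:=H(z\mathbf 1_U)$ has $y_j>0$. With $x:=\kappa y_j/2$,

$$\sum_kq^{ik}_t\varphi(x,y_k)\ge\kappa y_j-x=x.$$

Since $i\in J$, we have $\Lambda^i((X_1+r)T,(X_1+r+1)T)\to\infty$. Lemma 3 gives $P^i_t\ge x/2$ for $(X_1+r+1)T\le t\le(X_1+n)T$. Thus the assertion holds for $r+1$ and $U\cup\{i\}$.

After at most $n-1$ rounds we reach $U=S$, which contradicts $\min_{i\in S}P^i_t\to0$.

*Step 5: Averaging over $J$.* Fix an integer $X\ge X_1+n$. Suppose that $X_1T\le a<b\le XT$, that $0\le z\le\ell_{XT}$, and that $P^j_t\ge z$ for all $j\in I$ and $t\in[a,b)$. We claim that, uniformly in $a$, $b$ and $z$,

$$\sum_{t=a}^{b-1}\sum_jq^{ij}_t(P^j_t-z)\ge-o(K_T)\quad\text{for all }i\in W. \tag{16}$$

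This is immediate if $J$ is empty, so assume that it is not. Then (F) holds. By (13), we can choose integers $d=o(T)$ with $\max_{k\in J}N^k_{XT}=o(d)$. Note that $zd=o(K_T)$, which settles the case $b-a\le d$.

If $b-a>d$, choose $b'\in[b-d,b)$ with $\sum_kP^k_{b'}\le K_{XT}/d$. Put $v_k:=\sum_{t=a}^{b'-1}\mu_t(P^k_t-z)$. Then $v\ge0$ on $I$. For $k\in J$, equations (6), (7), (12) and (14) give

$$\sum_jq^{kj}(v_j-v_k)\le N^k_{b'-1}P^k_{b'}+o(K_T)=o(K_T).$$

By (9), $\min_kv_k\ge-o(K_T)$. The times in $[b',b)$ contribute at least $-zd$ to the left side of (16). This proves the claim.

*Step 6: The lower bound persists.* We show that, for fixed $X$ and large $T$, the inequality in (15) holds on all of $[X_1T,XT]$. Fix $h\in(0,\gamma)$ so small that

$$\frac{1+h}{1-h/\gamma}\le1+\frac\delta4.$$

Suppose that $b\le XT$ is the first time after $X_1T$ at which $P^i_b<\ell_b$ for some $i\in I$. Put $L:=\lfloor hT\rfloor$, $a:=b-L$ and $z:=\ell_a$. By (15), $a\ge X_1T$. We also have $\ell_b\le(1+h)z$, and $P^j_t\ge z$ for all $j\in I$ and $t\in[a,b)$.

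For $t\in[a,b)$, condition (13) gives $P^i_b\ge(1-h/\gamma)P^i_t$. Hence $P^i_t\le x:=(1+\delta/4)z$. By Step 4, $z\le1/4$ for large $T$, and so

$$\varphi(x,z)\ge\varphi(z,z)-(x-z)\ge\delta z/2.$$

Moreover, $\varphi(P^i_t,P^j_t)\ge\varphi(x,z)+(1-\delta x)(P^j_t-z)$. Summing (2), and using (14) and (16), we obtain

$$\sum_{t=a}^{b-1}N^i_t(P^i_{t+1}-P^i_t)\ \ge\ \frac{\delta\kappa}2\,zL-o(K_T).$$

On the other hand, $P^i_t-\ell_t$ is non-negative on $[a,b)$ and negative at $b$. Apply (7) to this sequence, and use $N^i_t\le Ct$ and $\ell_{t+1}-\ell_t\le\eta\ell_t/t$. This gives

$$\sum_{t=a}^{b-1}N^i_t(P^i_{t+1}-P^i_t)\ \le\ \sum_{t=a}^{b-1}N^i_t(\ell_{t+1}-\ell_t)\ \le\ 2C\eta\,zL=\frac{\delta\kappa}4\,zL.$$

Since $zL\ge\alpha hK_T/2$ for large $T$, the two estimates are incompatible.

*Step 7: Conclusion.* For every even $X\ge2(X_1+n)$ and all large $T$, Step 6 and (12) give

$$\alpha(X/2)^{1+\eta}K_T\le\sum_{XT/2\le t<XT}\ell_t\le K_{XT}\le X^{1+\eta/2}K_T.$$

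The constant $\alpha$ does not depend on $X$, so this fails for large $X$. □

*Proof of Theorem 1(i).* Learning clearly fails if one of the series converges. Fix a path outside the exceptional null sets on which they all diverge.

A closed class $\mathcal C$, regarded as a population of its own, satisfies all hypotheses. By Lemma 4, there is $z\in(0,1/4]$ such that $\min_{i\in S\cap\mathcal C}P^i_a\ge2z$ for arbitrarily large $a$. Since $\varphi(z,z)>0$, we can choose $x\in(z,2z)$ with $\varphi(x,z)>0$. Apply Lemma 3 in $\mathcal C$ with $y\equiv z$ and $\varepsilon=x-z$. For a large such $a$, induction on $b$ gives $P^i_b\ge z$ for all $b\ge a$ and $i\in S\cap\mathcal C$.

Now put $l_i:=\liminf_tP^i_t$ for $i\in S$, and extend $l$ to $W$ by $H$. We have just shown that $l>0$ on every closed class. Let $m:=\min_Wl$ and $U:=\{k:l_k=m\}$. The set $U$ meets $S$, and $\varphi(m,l_k)\ge0$ for all $k$ by (5).

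Let $i\in U\cap S$ and $i\to j$, and suppose that $\varphi(m,l_j)>0$. Then $m<1$. For small $\varepsilon>0$, put $x:=m+\varepsilon$ and $y:=H((l-\varepsilon)^+)\ge l-\varepsilon$. Then

$$\sum_kq^{ik}_t\varphi(x,y_k)\ge\kappa\varphi(m,l_j)-2\varepsilon>0.$$

Eventually $P^k_t\ge y_k$ for all $k\in S$. Apply Lemma 3 with tolerance $\varepsilon/2$ and let $b\to\infty$. Since $\Lambda^i(a,b)\to\infty$, we get $l_i\ge m+\varepsilon/2$, a contradiction. Hence $\varphi(m,l_j)=0$, and (5) gives $l_j=m$ and $m\in\{0,1\}$.

If $k\in U$ is volatile and $k\to j$, then $l_j=m$ as well, because $l=Hl$. Thus no edge leaves $U$, and $U$ contains a closed class. Therefore $m>0$, so $m=1$ and $P^i_t\to1$ for all $i\in S$.

Finally, if there are volatile individuals, put $v_k:=\sum_{\tau<t}\mu_\tau(P^k_\tau-1)$. On $S$ we have $v_k=o(t)$. For volatile $k$, equations (6), (7) and Lemma 2(a) give

$$\sum_jq^{kj}(v_j-v_k)\le N^k_t+o(t)=o(t).$$

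By (9), $v_k\ge-o(t)$ for all $k$. Since $\mu_\tau\ge\kappa$, all time averages converge to one. □

*Proof of Theorem 1(ii).* We use an exponential supermartingale, following Norman (1968) and Oyarzun and Ruf (2014a). Put

$$V_t:=\sum_i\pi_iN^i_tP^i_t,\qquad p:=\sum_i\pi_iP^i_t,\qquad Z:=\sum_i\pi_iY^i_{t+1}.$$

By (1) and (S1), $V_{t+1}\ge V_t+Z-p$. By (6) and (8), $\mathbb E_t[Z]\ge p+\theta p(1-p)$.

The function $\psi(z):=(1-e^{-\theta z})/(1-e^{-\theta})$ fixes $0$ and $1$ and satisfies $-2\theta\le\psi''\le0$ on $[0,1]$. Hence $z\le\psi(z)\le z+\theta z(1-z)$. It follows that $\mathbb E_t[\psi(Z)]\ge\psi(p)$, that is, $\mathbb E_t[e^{-\theta(Z-p)}]\le1$. Thus $e^{-\theta V_t}$ is a supermartingale.

By (S1), $P^i_\tau\ge(1-\lambda^i_t)^{\tau-t}P^i_t$ for $\tau\ge t$, so $N^i_tP^i_t\le\sum_{\tau\ge t}P^i_\tau$. Part (i) therefore shows that $V_t\to0$ almost surely outside $\mathcal L$. Fatou's lemma gives $1-\mathbb P(\mathcal L)\le e^{-\theta V_0}$. □

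We next verify the hazard rate condition for the imitation rules.

*Proof of Lemma 1.* Let $\chi^j$ be the indicator that $j$ chooses optimally at time $t+1$. For $j\ne i$, put $r^{ij}_t:=\sum_{s\ni j}\rho^i_t(s)/|s|$, and put $r^{ii}_t:=0$. Then $o^{ij}_t/n\le r^{ij}_t\le o^{ij}_t$, and the row sums of $r_t$ are at most one.

Under (L1),

$$Y^i_{t+1}=\chi^i+\frac1{|s|}\sum_{j\in s\setminus\{i\}}x^j(\chi^j-\chi^i).$$

Let $\mu_t\in[\Delta,1]$ be the optimal conditional mean payoff. For $j\ne i$,

$$\mathbb E_t[x^j(\chi^j-\chi^i)]\ge\mu_tP^j_t(1-P^i_t)-(\mu_t-\Delta)P^i_t(1-P^j_t)=\mu_t(P^j_t-P^i_t)+\Delta P^i_t(1-P^j_t).$$

So (2) holds with $q_t=\mu_tr_t$ and $\delta=\min\{\Delta,1/2\}$.

Under (L2), condition on $\mathcal F_t$, the sample $s$ and the choices. Suppose that $k$ of the $m=|s|$ members chose optimally. By a quantile coupling, we can realize the values $f_i(x^j)$ as the first coordinates of independent pairs $(F_j,F^*_j)$ with $F_j\le F^*_j$. Here each $F^*_j$ has the law obtained under an optimal action, and $F_j=F^*_j$ if $\chi^j=1$.

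Let $Y^*$ be the value of $Y^i_{t+1}$ computed from the $F^*_j$. By exchangeability, its mean is $k/m$. Let $O$ be the sum of the $F_j$ over members with $\chi^j=1$. Let $B$ and $B^*$ be the sums of $F_j$ and $F^*_j$ over the other members. Then

$$Y^i_{t+1}-Y^*\ge O(B^*-B)/m^2.$$

Indeed, for $O>0$ the left side is $O/(O+B)-O/(O+B^*)$. For $O=0$ it is $(k/m)(\mathbf 1_{\{B=0\}}-\mathbf 1_{\{B^*=0\}})\ge0$.

The factors $O$ and $B^*-B$ are independent, with means at least $k\Delta$ and $(m-k)\Delta$. Hence the conditional mean of $Y^i_{t+1}-\chi^i$ is at least

$$\frac km-\chi^i+\frac{\Delta^2k(m-k)}{m^2}\ \ge\ \frac1m\sum_{j\in s\setminus\{i\}}\Big(\chi^j-\chi^i+\frac{\Delta^2}n\chi^i(1-\chi^j)\Big).$$

Averaging over choices and samples gives (2) with $q_t=r_t$ and $\delta=\Delta^2/n$.

Under (L3), the left side of (2) equals

$$\sum_{j\ne i}\rho^i_t(\{i,j\})\,w^+_{ij}\Big(P^j_t-P^i_t+\big(1-w^-_{ij}/w^+_{ij}\big)P^i_t(1-P^j_t)\Big).$$

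Take $q^{ij}_t=\rho^i_t(\{i,j\})w^+_{ij}$, and let $\delta$ be the minimum of $1/2$ and the numbers $1-w^-_{ij}/w^+_{ij}$. □

It remains to analyze the model of Section 3.

*Proof of Proposition 1.* When $i$ observes $j$, the variable $Y^i_{t+1}$ equals $1$, $3/4$, $1/2$ or $0$ according as both, only $i$, only $j$, or neither chose optimally. Given that $i$ observes $j$, therefore,

$$\mathbb E_t[Y^i_{t+1}]-P^i_t\le\tfrac12P^j_t-\tfrac14P^i_t. \tag{17}$$

The same holds with the roles exchanged.

(a) Let $M_0$ be a large integer and $M_{k+1}:=\lceil\exp(M_k/(k+1))\rceil$. By induction, $M_k^7\le M_{k+1}\le e^{2M_k}$. Divide time into phases $k=0,1,\dots$, where phase $k$ has $M_{k+1}$ periods. In phase $k$, one individual is *active*, with rate $1/M_k$, and the other is *passive*, with rate $1/M_{k+1}$. The roles alternate between phases.

Both rate sequences are non-increasing and non-summable. They are steady, since in phase $k$ we have $\lambda_t\log t\le\log(2M_{k+1})/M_k\to0$.

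Before phase $k\ge1$, each individual's rates sum to at most $2M_k/M_{k-1}$. At the start of that phase, her product in (4) is thus at least $\exp(-4M_k/M_{k-1})\ge1/M_{k+1}$. The phase then contributes at least $1/4$ to the series of the passive individual. Hence both individuals are patient.

Write $M=M_k$ and $M'=M_{k+1}$. Condition on a history in which the passive individual starts phase $k$ with performance at most $M^{-5}$. Let $x_t$ and $y_t$ be the expected performances of the active and the passive individual after $t$ periods of the phase. By (17),

$$x_{t+1}\le\Big(1-\frac1{4M}\Big)x_t+\frac{y_t}{2M},\qquad y_{t+1}\le y_t+\frac{x_t}{2M'}.$$

The quantity $y_t+2Mx_t/M'$ therefore grows by a factor of at most $1+1/M'$ per period. This gives $y_t\le e(M^{-5}+2M^{-6})\le3M^{-5}$ throughout the phase. Consequently,

$$x_t\le e^{-t/(4M)}+6M^{-5}\le7M^{-5}\quad\text{for }M'/2\le t\le M'.$$

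With conditional probability at least $1-100M^{-3}$, nobody chooses optimally in the last $10M^2$ periods of the phase. The active individual then ends the phase with performance at most $e^{-10M}\le(M')^{-5}$, and she is passive in the next phase.

Start both individuals at $M_0^{-5}$. With probability at least $1-100\sum_kM_k^{-3}\ge1/2$, the bound propagates through all phases, and learning fails.

(b) Individual $i$ is patient, so the first claim follows from Corollary 1. For the second, there is $c'>0$ with $N^j_t\le c'\log t$ for infinitely many $t$. Fix $0<z<\min\{1/5,1/(8c')\}$, and put

$$R_t:=1-P^j_t,\qquad E_t:=\exp(4N^j_{t-1}R_t).$$

We have $N^j_tR_{t+1}\ge N^j_{t-1}R_t+(1-Y^j_{t+1})-R_t$ and $1-Y^j_{t+1}\ge\frac12(1-\chi^j)+\frac14(1-\chi^i)$. Since $e^{4r}\le1+(e^2-1)r$ for $r\in[0,1/5]$, on $\{R_t\le z\}$ we get

$$\mathbb E_t[E_{t+1}]\ge E_t\,e^{-4R_t}\big(1+(e^2-1)R_t\big)\big(1+(e-1)(1-P^i_t)\big)\ge E_t+1-P^i_t.$$

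Also, $1-P^i_t\ge(1-P^i_0)\prod_{\tau<t}(1-\lambda^i_\tau)\ge c/\sqrt t$ for a constant $c>0$.

Fix $a\ge1$ and let $\nu$ be the first time $t\ge a$ with $R_t>z$. On $\{R_a\le z\}$ we have $E_{\nu\wedge t}\le\exp(4+4zN^j_t)$. Optional stopping gives

$$\mathbb P(\nu=\infty)\sum_{\tau=a}^{t-1}\frac c{\sqrt\tau}\le\exp(4+4zN^j_t).$$

Along a subsequence, the right side is at most $e^4t^{4zc'}=o(\sqrt t)$. Hence $\nu<\infty$ almost surely, for every $a$. Thus $P^j_t<1-z$ infinitely often, almost surely.

(c) Here $P^j_t\in\{0,1/2,3/4,1\}$. Let $o_t$ be the probability that $i$ observes $j$, and put $Z_t:=P^i_t+\lambda^i_tP^j_t/2$. By (17),

$$\mathbb E_t[Z_{t+1}]-Z_t\le\lambda^i_t\Big[o_t\Big(\frac{P^j_t}2-\frac{P^i_t}4\Big)+\frac{P^i_t}4-\frac{P^j_t}8\Big].$$

The bracket vanishes if $P^j_t=0$. Otherwise it is at most $P^i_t/4-P^j_t/16\le P^i_t/4-1/32$. Hence $Z$, stopped when $P^i$ first exceeds $1/8$, is a non-negative supermartingale. It follows that $\mathbb P(\sup_tP^i_t>1/8)\le8Z_0=1/2$. □
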